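# Solving Smooth Games Globally from Their Spectral Shapes

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral shape of a family of games is a set $K$ containing the eigenvalues of their Jacobians. It determines the best rate of first-order methods on affine games and near an equilibrium. We determine what it implies globally for nonlinear games. Suppose that at every point the Jacobian has its eigenvalues in $K$ and an eigenbasis of condition number at most $M$, or more generally that $K$ is an $M$-spectral set for it. Such games need not be monotone, and their gradient flow can diverge. If affine games of connected shape $K$ cost about $\kappa$ evaluations per digit of accuracy, we solve all these nonlinear games, from any starting point and in any dimension, with $O(\kappa^{4M})$ evaluations per digit. Conversely, every deterministic method needs $\kappa^{\Omega(M)}$ evaluations on ill-conditioned convex shapes with interior and on thick non-convex shapes, even if it is given the full Jacobian. Non-normality thus has no effect on the affine rate, but enters the exponent of the nonlinear complexity. The lower bound is proved by convex integration.

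## 1 Introduction

Most global guarantees for first-order methods in differentiable games rest on monotonicity, or on a quadratic inequality that relaxes it. Assumptions on eigenvalues are more flexible. Azizian et al. (2020) describe a family of games by its *spectral shape* and use matrix iteration theory to identify the optimal rate of a shape. For nonlinear games, however, their guarantees only hold near the solution. This leaves a basic question:

> *If the Jacobian has a given spectral shape at every point, how fast can the game be solved from an arbitrary start?*

In convex minimization, Nesterov's method shows that the global complexity has the order predicted by the segment $[\mu,L]$. In games, it is not clear that any dimension-free bound exists. The eigenvectors are not orthogonal and they move with the iterate, so no fixed metric is available to measure progress.

**Contributions.** Let $\kappa$ be the condition number that matrix iteration theory assigns to the shape, and let $M$ bound the non-normality of the Jacobians. Our main result (Thm. 1) is that the global complexity is
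$$\kappa^{\Theta(M)}\log(1/\epsilon).$$

**1.** We give an oblivious first-order method that converges globally and linearly on every connected shape on which affine games can be solved. The shape may be non-convex and may enter the left half-plane.

**2.** We construct smooth fields whose Jacobians are arbitrarily close to matrices with spectrum in $[-1,1]$ and eigenbases of condition number $M$, but which uniformly approximate a linear map with an imaginary eigenvalue of size $\Omega(M)$.

**3.** We deduce, for convex shapes and for thick shapes, that the exponent must be linear in $M$. The bound also applies to Newton's method and to consensus optimization.

**Organisation.** We define the problem class in §3 and state the main theorem in §4. The method is in §5 and the lower bounds are in §6. Complete proofs are in the appendices.

## 2 Related work

**Matrix iteration theory.** The optimal asymptotic rate for linear systems with spectrum in a given set is classical (Eiermann and Niethammer, 1983; Nevanlinna, 1993). Azizian et al. (2020) brought it to games. Later spectral analyses, such as Zhang et al. (2020) and Kim et al. (2022), also concern affine games or local convergence. Eigenvalues alone give no dimension-free bound even for linear systems (Greenbaum et al., 1996), so a parameter such as $M$ is necessary.

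**Non-monotone games.** General Lipschitz problems need exponentially many queries (Hirsch et al., 1989). Global rates are known under cohypomonotonicity and weak Minty conditions (Diakonikolas et al., 2021; Alacaoglu et al., 2024), which allow a limited violation of monotonicity in a fixed inner product. Methods that descend on $\|F\|^2$ need Jacobian products and a bound on second derivatives (Abernethy et al., 2019). Markus and Yamabe (1960) asked whether pointwise stability of the Jacobian implies global convergence of the flow. This fails from dimension three on (Cima et al., 1997). We know of no earlier complexity bounds for the nonlinear class studied here.

**Continuation and convex integration.** Our method is a quantitative form of the method of continuity. Related ideas are the near operators of Campanato (1994) and the nested contractions of Gaponenko (1986) for monotone equations. Its recursion has the pattern of a multigrid W-cycle. Our lower bound combines the rotation argument of Nemirovsky (1992) with the corrugations of Nash (1954) and Gromov (1986). The hidden eigenvalue is related to the fact that $P$-matrices can have eigenvalues near the negative axis (Kellogg, 1972).

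## 3 Setting and notation

We look for a zero of a $C^1$ vector field $F:\mathbb R^d\to\mathbb R^d$, with Jacobian $\mathbf J_F$. In a game, $F$ stacks the gradient of each player's loss with respect to that player's action. Every field arises from a game with $d$ scalar players.

Norms are Euclidean or spectral, and $\operatorname{cond}S=\|S\|\|S^{-1}\|$. For $z\in\mathbb C$, $C(z)$ is the real $2\times2$ matrix of multiplication by $z$. We write $\|q\|_K=\max_K|q|$.

### 3.1 First-order methods

A *deterministic method* starts at $\omega_0$, which we translate to $0$. It chooses each $\omega_N$ as an arbitrary function of $F(\omega_0),\dots,F(\omega_{N-1})$. It is an *oblivious first-order method* if $\omega_N-\omega_0$ is a linear combination of these vectors with coefficients fixed in advance. Our upper bounds use the narrow class, and our lower bounds hold for the wide one.

### 3.2 Problem class

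A *shape* is a compact set $K\subset\mathbb C\setminus\{0\}$ that is symmetric about the real axis and has at least two points.

**Definition 1.** For $M\ge1$, let $\mathcal M(K,M)$ be the set of real square matrices $A$ with $\operatorname{Sp}A\subset K$ and
$$\|q(A)\|\le M\|q\|_K\quad\text{for every rational $q$ with no pole in $K$.}\tag{1}$$
Let $\mathcal F(K,M)$ be the set of $C^1$ fields, in any dimension, such that $\mathbf J_F(\omega)\in\mathcal M(K,M)$ for all $\omega$.

Condition (1) says that $K$ is an $M$-spectral set: predictions made from the shape are valid for $A$ up to a factor $M$. It holds if $A=SDS^{-1}$ with $D$ diagonal, $\operatorname{Sp}D\subset K$ and $\operatorname{cond}S\le M$. It also holds, with $M=(1+\sqrt2)\operatorname{cond}S$, if $K$ contains the numerical range of $S^{-1}AS$ (Crouzeix and Palencia, 2017). In both cases $S$ may be unknown and may depend on $\omega$.

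Let $T(K,M,\epsilon)$ be the least $N$ for which some deterministic method guarantees $\|F(\omega_N)\|\le\epsilon\|F(\omega_0)\|$ on all of $\mathcal F(K,M)$.

### 3.3 Geometric intuition

**Upper bound.** The equation $F(\omega)+t\omega=y$ is easy when $t$ is very large. If $K$ avoids the negative axis, we can decrease $t$ to $0$ in steps of size about $\operatorname{dist}(-t,K)/M$. Each step doubles the cost.

**Lower bound.** Finitely many queries cannot separate the class from its uniform limits. These limits include linear maps with eigenvalues far outside $K$. Together, such eigenvalues leave free only a channel of relative width $1/M$ around the negative axis. Matrix iteration theory, applied to this inflated shape, shows that the doubling cannot be avoided.

## 4 Asymptotic convergence factor and global complexity

Let $\mathcal P_N$ be the set of real polynomials of degree at most $N$ with $p(0)=1$. The *asymptotic convergence factor* and the *condition number* of $K$ are
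$$\rho(K)=\inf_{N\ge1}\min_{p\in\mathcal P_N}\|p\|_K^{1/N},\qquad \kappa(K)=\frac{1+\rho(K)}{1-\rho(K)}.$$
The segment $[\mu,L]$ has $\kappa=\sqrt{L/\mu}$, and the disc with that diameter has $\kappa=L/\mu$. By (1), the *affine* fields of $\mathcal F(K,M)$ are solved with at most $(\kappa/2+o(1))\log(1/\epsilon)$ evaluations as $\epsilon\to0$, whatever $M$ is.

We call $K$ *$\sigma$-thick* if, for all $z\in K$ and $0<\varrho\le\operatorname{diam}K$, the set $K\cap\{|\cdot-z|\le\varrho\}$ contains a disc of radius $\sigma\varrho$. The closure of a bounded Lipschitz domain is thick for some $\sigma>0$.

**Theorem 1.** *There are absolute constants $c,\kappa_0>0$ such that the following holds. Let $K$ be a connected shape, $M\ge1$ and $0<\epsilon\le1/2$. If $\rho(K)=1$, then $T(K,M,\epsilon)=\infty$. Otherwise, let $\kappa=\kappa(K)$.*

*(a) Every $F\in\mathcal F(K,M)$ has a unique zero, and an oblivious first-order method achieves*
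$$T(K,M,\epsilon)\le 2\,\kappa^{4M}\lceil\log_4(1/\epsilon)\rceil.$$

*(b) If $K$ is convex with non-empty interior and $\kappa\ge\kappa_0$, then*
$$T(K,M,\epsilon)\ge\tfrac18\,(\kappa^{cM}-1)\log(1/\epsilon).$$

*(c) If $K$ is $\sigma$-thick with connected interior, the bound in (b) holds with $c\sigma$ in place of $c$, with no restriction on $\kappa$.*

*The lower bounds already hold for $C^\infty$ fields.*

The constant in (b) does not depend on how thin $K$ is. Take an arbitrarily thin ellipse with axis $[\mu,L]$, where $L/\mu$ is large. Azizian et al. (2020) show that momentum converges locally in $O(\sqrt{L/\mu})$ steps per digit. The global complexity on the same shape is $(L/\mu)^{\Theta(M)}$.

## 5 Global convergence in games

### 5.1 The length of the negative axis

Suppose that $K$ misses $(-\infty,0]$. It need not be connected. For $t\ge0$, let $c_t$ and $r_t$ be the center and radius of the smallest disc containing
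$$K_t=\{1/(z+t):z\in K\}.$$
They are continuous in $t$, the center is real by symmetry, and $r_t=O(t^{-2})$ at infinity. Define
$$\Lambda(K)=2\int_0^\infty r_t\,dt.$$
This is the length of the negative axis in the metric of Kulkarni and Pinkall (1994). Here are some examples.

| Shape | $2r_t$ | $\Lambda(K)$ |
|---|---|---|
| Segment $[\mu,L]$, or disc with that diameter | $\frac1{\mu+t}-\frac1{L+t}$ | $\log\frac L\mu$ |
| Bilinear shape $\pm i[a,b]$ | $\le\min\{\frac2a,\frac1t,\frac{2b}{t^2}\}$ | $\le\log\frac ba+4$ |
| $\mu\le\lvert z\rvert\le L,\ \lvert\arg z\rvert\le\frac{3\pi}4$ | $\le3\min\{\frac1\mu,\frac1t,\frac L{t^2}\}$ | $\le3\log\frac L\mu+6$ |

For a connected shape, let $\lambda_K$ be the density of the hyperbolic metric, of curvature $-1$, on the component of $(\mathbb C\cup\{\infty\})\setminus K$ containing $\infty$.

**Lemma 1.** *A connected shape has $\rho(K)<1$ if and only if it misses $(-\infty,0]$ or $[0,\infty)$. In the first case,*
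$$\log\kappa(K)=\int_0^\infty\lambda_K(-t)\,dt,\qquad\log\kappa(K)\le\Lambda(K)\le2\log\kappa(K).$$

The second case reduces to the first by changing $F$ into $-F$. From now on, whenever $\rho(K)<1$, we assume that $K$ misses $(-\infty,0]$.

### 5.2 Recursive continuation

Let $n=\lceil M\Lambda/(2\log1.2)\rceil$. Choose $\infty=t_0>t_1>\dots>t_n=0$ that split the integral defining $\Lambda$ into equal parts. For $z\in K$, put
$$g_\ell(z)=\exp\int_{t_\ell}^\infty\Big(c_t-\frac1{z+t}\Big)dt.\tag{2}$$
Then $g_0=1$. For $\ell\ge1$, Appendix B shows that $g_\ell(z)=a_\ell(z+t_\ell)$ with $a_\ell$ real and nonzero. The corresponding fields are
$$G_0(\omega)=\omega,\qquad G_\ell(\omega)=a_\ell\,(F(\omega)+t_\ell\,\omega).$$

The routine $\mathrm{Move}_\ell(\omega,y)$ tries to increase $G_\ell$ by the vector $y$. Set $\mathrm{Move}_0(\omega,y)=\omega+y$. For $\ell\ge1$, compute
$$\omega'=\mathrm{Move}_{\ell-1}(\omega,y),\qquad y'=y-\big(G_\ell(\omega')-G_\ell(\omega)\big),$$
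and return $\mathrm{Move}_{\ell-1}(\omega',y')$. The method repeats the cycle
$$\omega\leftarrow\mathrm{Move}_n(\omega,-G_n(\omega)).\tag{3}$$

**Theorem 2.** *Let $K$ be any shape that misses $(-\infty,0]$, and let $F\in\mathcal F(K,M)$. Then $F$ is a diffeomorphism, and its zero $\omega^*$ satisfies $\|\omega-\omega^*\|\le M\|F(\omega)\|/\min_K|z|$ for all $\omega$. Each cycle (3) divides $\|F\|$ by at least $4$ and uses $2^n\le2e^{2M\Lambda(K)}$ evaluations.*

Together with Lemma 1, this gives Theorem 1(a). The method stores $O(n)$ vectors. Its coefficients are fixed in advance, so each player can run it from its own gradients.

## 6 Lower bounds

### 6.1 Hiding an eigenvalue

The following construction is the main step.

**Proposition 1.** *Let $m\ge1$ be an integer, and let $\zeta\in\mathbb C\setminus\{0\}$ satisfy $|\operatorname{Im}(1/\zeta)|\ge2000/m$. There is a real matrix $Z$ of size $2m^2$, with eigenvalue $\zeta$, that has the following property. For every $\delta>0$, there is a $C^\infty$ field $\Psi$ such that, at every point $x$,*

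*(i) $\|\Psi(x)-Zx\|\le\delta$;*

*(ii) $\mathbf J_\Psi(x)$ is within $\delta$ of some $SDS^{-1}$, where $S$ is real, $\operatorname{cond}S\le500m$, and $D$ is diagonal with entries in $[-1,1]$.*

One may take $\zeta=im/2000$. This order is optimal, since (ii) makes $\Psi$ an $O(m)$-Lipschitz map.

Another choice is $\zeta=-3+3i$ with $m=12000$. The Jacobians of $F(\omega)=2\omega+\Psi(\omega)$ then have their spectra as near $[1,3]$ as we like. Yet $F$ stays at bounded distance from a linear field with eigenvalue $-1+3i$, so $\dot\omega=-F(\omega)$ has unbounded trajectories.

*Proof (sketch).* A signal passes through $m^2$ small rotations of the plane. The gain of each rotation oscillates rapidly in space. In the Jacobian these gains are real, but on an eigenvector of the averaged field they act as complex numbers, and a rotation by a complex angle amplifies. The oscillations also introduce shear. We choose their directions from the earlier gains so that the shear does not accumulate. See Appendix C.

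### 6.2 Inflating a shape

A *block* for $K$ is a real matrix of one of two types:

- a scalar in the interior $\operatorname{int}K$;
- a matrix $S\,C(z)S^{-1}$ with $z\in\operatorname{int}K$, $S$ real and $\operatorname{cond}S\le2$.

A *probe* is a real triple $(B,u,v)$ such that $B+a\,uv^T$ is a block for every $a\in[-1,1]$. Its *transfer function* is
$$h(z)=v^T(zI-B)^{-1}u.$$
Proposition 1 lets us replace the real parameter $a$ by the complex number $\zeta$. This adds to the shape every $z$ with $|\operatorname{Im}h(z)|\ge2000/m$.

**Proposition 2.** *Let $K$ be a shape that misses $(-\infty,0]$ and has non-empty connected interior. Let $h_1,\dots,h_k$ be transfer functions of probes, and set*
$$V=\int_0^\infty\max_i|h_i'(-t)|\,dt.$$
*For $M\ge2000$ and $\epsilon\le1/2$,*
$$T(K,M,\epsilon)\ge\tfrac18\big(\exp(10^{-7}MV)-1\big)\log(1/\epsilon),$$
*already for $C^\infty$ fields.*

A single probe gives $V>0$. Hence the complexity of every fixed shape of this kind is exponential in $M$. To prove Theorem 1(b) and (c), we find probes with $V\ge\frac1{100}\log\kappa$ and $V\ge\frac\sigma{100}\log\kappa$, respectively.

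### 6.3 Beyond first-order methods

Derivatives of $F$ improve local rates. They do not remove the global obstruction.

**Proposition 3.** *For $M\ge2000$, the bounds of Theorem 1(b) and (c) also hold for deterministic methods that receive both $F(\omega)$ and the full matrix $\mathbf J_F(\omega)$ at each query.*

## 7 Conclusion

On a connected shape, bounded non-normality makes nonlinear games globally solvable exactly when affine games are. For convex and thick shapes, the nonlinear complexity is the affine one raised to a power $\Theta(M)$.

The exponent is determined only up to a constant factor, and we have not optimized the constants. Our lower bounds concern deterministic methods. They use fields whose dimension grows with the number of queries and whose second derivatives are large. The complexity of randomized methods, and the effect of a bound on second derivatives, are left open.

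## A Proofs of general lemmas

**Proof of Lemma 1.** Let $\Omega$ be the component of $(\mathbb C\cup\{\infty\})\setminus K$ containing $\infty$. It is simply connected. Let $\varphi$ map it conformally onto the unit disc, with $\varphi(z)\sim a/z$ at infinity and $a>0$.

If $0\notin\Omega$, the maximum principle gives $\rho(K)=1$. If $0\in\Omega$, the classical Green function formula gives $\rho(K)=|\varphi(0)|<1$ (Nevanlinna, 1993, §3.4).

By uniqueness, $\varphi$ commutes with conjugation. It therefore maps $\Omega\cap(\mathbb R\cup\{\infty\})$ onto $(-1,1)$, so this set is an arc through $\infty$. The arc contains $0$ if and only if $K$ misses a closed half-axis.

Suppose that $K$ misses $(-\infty,0]$. Then $\varphi$ maps $[-\infty,0]$ bijectively onto the segment between $0$ and $\varphi(0)$. Since $\lambda_K=2|\varphi'|/(1-|\varphi|^2)$,
$$\int_0^\infty\lambda_K(-t)\,dt=\log\frac{1+\rho(K)}{1-\rho(K)}.$$

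Now let $\psi$ map the unit disc conformally onto $\Omega$ with $\psi(0)=-t$. Then $\lambda_K(-t)=2/|\psi'(0)|$. The map
$$w\mapsto\frac1{\psi(1/w)+t}=\frac w{\psi'(0)}+O(1)$$
sends $\{|w|>1\}$ onto the exterior of $K_t$. So $K_t$ has logarithmic capacity $\lambda_K(-t)/2$. The circumradius of a continuum lies between its capacity and twice its capacity (Pommerenke, 1975, Ch. 1). Thus $\lambda_K(-t)\le2r_t\le2\lambda_K(-t)$, and we integrate. ∎

The next lemma is the argument of Nemirovsky (1992), written for non-normal matrices.

**Lemma 2.** *Let $K$ be a connected shape. For each $z\in K$, let $A_z$ be a real matrix with eigenvalue $z$. For every deterministic method and every $N\ge1$, there are a finite direct sum $A=\bigoplus_iA_{z_i}$, a unit vector $b$ and an orthogonal matrix $U$ such that, on the field $F_U(\omega)=U(AU^T\omega+b)$,*
$$\|F_U(\omega_N)\|\ge\rho(K)^{2N}/\sqrt2.$$

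*Proof.* By the minimax theorem, some probability measure $\nu$ on $K$ satisfies
$$\int|p|^2\,d\nu\ge\min_{q\in\mathcal P_{2N}}\|q\|_K^2\ge\rho(K)^{4N}>0\qquad\text{for all }p\in\mathcal P_{2N}.$$
Only finitely many moments of $\nu$ are involved. By Carathéodory's theorem, we may take $\nu=\sum_i\nu_i\delta_{z_i}$ with all $\nu_i>0$.

Let $l_i$ be a complex unit vector with $l_i^TA_{z_i}=z_il_i^T$. Normalizing the larger of its real and imaginary parts gives a real unit vector $b_i$ with $|l_i^Tb_i|\ge1/\sqrt2$. Set $b=(\sqrt{\nu_i}\,b_i)_i$. For every real polynomial $p$,
$$\|p(A)b\|^2\ge\tfrac12\int|p|^2\,d\nu.\tag{4}$$
Since $0\notin K$, no nonzero real polynomial of degree at most $2N$ vanishes at all the $z_i$. So $\mathcal K_j=\operatorname{Span}\{b,\dots,A^{j-1}b\}$ has dimension $j$ for $j\le2N+1$.

We choose $U$ inductively so that $U^T\omega_j\in\mathcal K_{2j}$ for $j\le N$. This holds for $j=0$. If it holds up to $j-1$, the answers so far lie in $U\mathcal K_{2j-1}$ and determine $\omega_j$. Choose an orthogonal $W$ that fixes $\mathcal K_{2j-1}$ pointwise and satisfies $W^TU^T\omega_j\in\mathcal K_{2j}$. Replacing $U$ by $UW$ preserves all earlier answers.

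At the end, $U^TF_U(\omega_N)=p(A)b$ for some $p\in\mathcal P_{2N}$, and (4) concludes. ∎

Note that $\|F_U(0)\|=1$ and $\log(1/\rho)\le2/(\kappa-1)$. So reaching a relative residual $\epsilon\le1/2$ on all these fields requires
$$N\ge\tfrac18(\kappa(K)-1)\log(1/\epsilon),\tag{5}$$
and it is impossible if $\rho(K)=1$. With $A_z=C(z)$, the fields lie in $\mathcal F(K,1)$. This proves the case $\rho(K)=1$ of Theorem 1. It also proves (b) and (c) for $M<2000$, provided $c\le1/2000$.

## B Global convergence

**Proof of Theorem 2.** Let $\ell\ge1$ and $z,z'\in K$. Integrating (2) gives $g_\ell(z)/g_\ell(z')=(z+t_\ell)/(z'+t_\ell)$. Hence $g_\ell(z)=a_\ell(z+t_\ell)$ with $a_\ell\ne0$. The constant is real because $g_\ell(\bar z)=\overline{g_\ell(z)}$.

On $K$, the ratio $g_\ell/g_{\ell-1}$ is the exponential of a number of modulus at most $\Lambda/(2n)\le(\log1.2)/M$. Therefore
$$\|g_\ell/g_{\ell-1}-1\|_K\le1.2^{1/M}-1\le\frac1{5M}.$$

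Suppose that $G_{\ell-1}$ is a diffeomorphism, as $G_0$ is. The Jacobian of $G_\ell\circ G_{\ell-1}^{-1}$ at $G_{\ell-1}(\omega)$ is $(g_\ell/g_{\ell-1})(\mathbf J_F(\omega))$. By (1), it is within $1/5$ of the identity. So this map is the identity plus a $\frac15$-Lipschitz map, and it is a diffeomorphism.

By induction, every $G_\ell$ is a diffeomorphism. Moreover, writing $\Delta$ for the increment between any two points,
$$\|\Delta G_\ell-\Delta G_{\ell-1}\|\le\tfrac15\|\Delta G_{\ell-1}\|.\tag{6}$$
In particular, $F=G_n/a_n$ is a diffeomorphism. Condition (1) with $q(z)=1/z$ bounds the Lipschitz constant of its inverse, which gives the distance estimate.

We claim that $\mathrm{Move}_\ell(\omega,y)$ achieves $\|\Delta G_\ell-y\|\le\frac14\|y\|$. This is clear for $\ell=0$. If it holds at level $\ell-1$, then (6) gives, after the first recursive call,
$$\|y'\|\le\big(\tfrac14+\tfrac15\cdot\tfrac54\big)\|y\|=\tfrac12\|y\|.$$
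The second call halves the error again, which proves the claim.

Taking $\ell=n$ and $y=-G_n(\omega)$ gives the factor $4$. A cycle calls $\mathrm{Move}_0$ exactly $2^n$ times, and only these calls create new points. Finally, $\log2/(2\log1.2)<2$ gives $2^n\le2e^{2M\Lambda}$. ∎

## C Construction of the hidden eigenvalue

Throughout this appendix, $n=m^2$ and $\theta=1/9$. We identify $\mathbb C^n$ with $(\mathbb R^2)^n$ and write its points as $s=(s_1,\dots,s_n)$. Let $E_j$ be the linear map $s\mapsto s_j$, and let $\mathsf i=C(i)$.

### C.1 Oscillation along a moving direction

**Lemma 3.** *Fix $j$ and $\delta>0$. Let $\Pi(s)$ be a smooth Lipschitz field of rank-one orthogonal projections of $\mathbb R^2$. There are smooth Lipschitz functions $a,b:\mathbb R^{2n}\to[0,1]$ with $ab=0$, and smooth maps $f_a,f_b:\mathbb R^{2n}\to\mathbb R^2$ bounded by $\delta$, such that everywhere*
$$\|\mathbf J_{f_a}-(a-\theta)\Pi E_j\|\le\delta,\qquad\|\mathbf J_{f_b}-(b-\theta)\Pi E_j\|\le\delta.$$

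*Proof.* The rank-one orthogonal projections form a circle. Take a smooth partition of unity $\pi_1,\dots,\pi_k$ on it with two properties. At most two of the $\pi_i$ are nonzero at any point, and $\pi_i$ is supported within $\delta/4$ of $\xi_i\xi_i^T$ for a unit vector $\xi_i$.

For phases $\tau\in(\mathbb R/2\pi\mathbb Z)^k$, put
$$\vartheta(s,\tau)=\sum_i\pi_i(\Pi(s))\cos\tau_i.$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[\frac12,\infty)$. The functions $\chi(\vartheta)$ and $\chi(-\vartheta)$ have the same average $\bar\chi(s)$ over $\tau$. Each cosine is at least $\frac12$ on a third of its period, so $\bar\chi\ge1/9$. Therefore
$$A=\theta\,\chi(\vartheta)/\bar\chi,\qquad B=\theta\,\chi(-\vartheta)/\bar\chi$$
take values in $[0,1]$, have average $\theta$, and satisfy $AB=0$.

Let $A_i$ be the average of $A$ over $\tau_{i+1},\dots,\tau_k$, and let $d_i=A_i-A_{i-1}$. Then $\sum_id_i=A-\theta$ and $|d_i|\le1$. The function $d_i$ depends only on $(s,\tau_1,\dots,\tau_i)$, has zero average in $\tau_i$, and vanishes where $\pi_i(\Pi(s))=0$. Its primitive $D_i=\int_0^{\tau_i}d_i$ is thus periodic in $\tau$. As a smooth function of $(\Pi(s),\tau)$, it is bounded and has bounded first derivatives.

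Substitute $\tau_i=N^i\langle\xi_i,s_j\rangle$ for a large $N$. Let $a,b$ be the resulting values of $A,B$, and set $f_a=\sum_iN^{-i}D_i\,\xi_i$. Uniformly in $s$,
$$f_a=O(1/N),\qquad\mathbf J_{f_a}=\sum_id_i\,\xi_i\xi_i^TE_j+O(1/N).$$
At most two terms of the sum are nonzero. Replacing each $\xi_i\xi_i^T$ by $\Pi(s)$ therefore costs at most $\delta/2$, and it gives $(a-\theta)\Pi E_j$. Define $f_b$ from $B$ in the same way, and take $N$ large enough. ∎

### C.2 Controlling the shear

Given symmetric $2\times2$ matrices $0\preceq\beta_j\preceq I$, define
$$W_1=I,\qquad W_{j+1}=\big(I+\tfrac1m\mathsf i\beta_j\big)W_j,\qquad\Sigma_j=W_j\operatorname{diag}(36,1)\,W_j^T.$$
Call the sequence *aligned* if each $\beta_j$ commutes with $\Sigma_j$. Note that $\Sigma_j$ depends only on $\beta_1,\dots,\beta_{j-1}$.

For $\gamma\in\mathbb C$ with $|\gamma|\le1/22$, define a complex-linear map $\Gamma$ on $\mathbb C^n$ by $\Gamma u=(v_1,\dots,v_n)$, where
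$$v_{j+1}=v_j+\tfrac im\,u_j\quad(1\le j\le n),\qquad v_1=\gamma\,v_{n+1}.\tag{7}$$
These equations have a unique solution because $\gamma\ne1$.

**Lemma 4.** *If $\beta_1,\dots,\beta_{j-1}$ are aligned and $j\le n+1$, the two eigenvalues of $\Sigma_j$ differ by at least $17$. If the whole sequence is aligned and $\beta=\bigoplus_j\beta_j$, then $X=I-\Gamma\beta$ is invertible and $\|X^{-1}\|\le243m$.*

*Proof.* By alignment, $\beta_j\Sigma_j$ is symmetric, so $\operatorname{tr}(\mathsf i\beta_j\Sigma_j)=0$. Also $\operatorname{tr}(\mathsf i\beta_j)=0$. Hence
$$\operatorname{tr}\Sigma_{j+1}=\operatorname{tr}\Sigma_j+\tfrac1n\operatorname{tr}(\beta_j^2\Sigma_j),\qquad\det\big(I+\tfrac1m\mathsf i\beta_j\big)=1+\tfrac1n\det\beta_j.$$
It follows that $37\le\operatorname{tr}\Sigma_j\le37e$ and $1\le\det W_j\le e$. The squared eigenvalue gap of $\Sigma_j$ is thus at least $37^2-144e^2>17^2$. Moreover,
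$$\|W_j\|\le\sqrt{37e}\le11,\qquad\|W_j^{-1}\|=\|W_j\|/\det W_j\le11.$$

Let $y=Xs$, and let $v$ solve (7) with $u=\beta s$. Then $s_j=y_j+v_j$, so
$$v_j=W_j\Big(v_1+\frac1m\sum_{l<j}W_{l+1}^{-1}\,\mathsf i\beta_l\,y_l\Big).$$
Since $\sum_l\|y_l\|\le m\|y\|$, we get $\|v_j\|\le11(\|v_1\|+11\|y\|)$. The relation $v_1=\gamma v_{n+1}$ then gives $\|v_1\|\le11\|y\|$. Therefore $\|v_j\|\le242\|y\|$ for all $j$, and $\|s\|\le243m\|y\|$. ∎

### C.3 Proof of Proposition 1

**The linear map.** Conjugating $\zeta$ if necessary, assume that $\operatorname{Im}(1/\zeta)\le-2000/m$. Set
$$w=\theta+\theta^2/\zeta,\qquad\gamma=(1+iw/m)^{-n}.$$
Then $\operatorname{Im}w\le-24/m$, so $|\gamma|\le(1+24/n)^{-n}\le1/25$.

The sequence $v_j=(1+iw/m)^{j-1}$ solves (7) with $u_j=wv_j$. So $1/w$ is an eigenvalue of $\Gamma$. The constant sequence $\beta_j=\theta I$ is aligned, so $I-\theta\Gamma$ is invertible by Lemma 4. Define
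$$Z=\theta(I-\theta\Gamma)^{-1}-\theta I,$$
viewed as a real matrix. It has the eigenvalue $\theta^2/(w-\theta)=\zeta$.

**The nonlinear map.** We construct smooth Lipschitz matrix fields $\alpha_j(s)$ and $\beta_j(s)$ in the order $j=1,\dots,n$, keeping the $\beta_j(s)$ aligned at every point.

At step $j$, the eigenvalue gap in Lemma 4 shows that the two eigenprojections $\Pi^\pm(s)$ of $\Sigma_j(s)$ are smooth and Lipschitz. Apply Lemma 3 to each of them, and put
$$\alpha_j=a^+\Pi^++a^-\Pi^-,\qquad\mathcal A_j(s)=\theta s_j+f_a^+(s)+f_a^-(s),$$
$$\beta_j=b^+\Pi^++b^-\Pi^-,\qquad\mathcal B_j(s)=\theta s_j+f_b^+(s)+f_b^-(s).$$
Then $\beta_j$ commutes with $\Sigma_j$, as required.

The block-diagonal matrices $\alpha,\beta$ lie between $0$ and $I$ and satisfy $\beta\alpha=0$. The maps $\mathcal A=(\mathcal A_j)_j$ and $\mathcal B=(\mathcal B_j)_j$ are both within $O(\delta)$ of $s\mapsto\theta s$, and
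$$\mathbf J_{\mathcal A}=\alpha+O(\delta),\qquad\mathbf J_{\mathcal B}=\beta+O(\delta).$$
Here and below, the implied constants depend only on $m$ and $\zeta$.

Let $\mathcal X(s)=s-\Gamma\mathcal B(s)$. Its Jacobian is $X+O(\delta)$, which is invertible for small $\delta$ by Lemma 4. The map $\mathcal X$ is proper, because it is within $O(\delta)$ of the invertible linear map $I-\theta\Gamma$. A proper local diffeomorphism of $\mathbb R^{2n}$ is a global diffeomorphism. We can therefore define
$$\Psi(x)=\mathcal A(\mathcal X^{-1}(x))-\theta x.$$
It satisfies $\Psi(x)=Zx+O(\delta)$ and $\mathbf J_\Psi=\alpha X^{-1}-\theta I+O(\delta)$.

**The eigenvectors.** Fix a point, and let $Q$ be the orthogonal projection onto the range of $\alpha$. Since $\beta\alpha=0$, we have $XQ=Q$. Hence $P=QX^{-1}$ is a projection onto the range of $\alpha$, and $\|P\|\le243m$. The matrix $\alpha X^{-1}=\alpha P$ equals $\alpha$ on the range of $P$ and vanishes on the kernel of $P$.

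Form $S$ from an orthonormal eigenbasis of $\alpha$ on that range and an orthonormal basis of that kernel. Then $S$ diagonalizes $\alpha X^{-1}-\theta I$, with eigenvalues in $[-\theta,1-\theta]$. Moreover, $\|S\|\le\sqrt2$ and
$$\|S^{-1}x\|^2=\|Px\|^2+\|x-Px\|^2\le2(244m)^2\|x\|^2.$$
So $\operatorname{cond}S\le488m$. Since $\delta$ is arbitrary, the proposition follows. ∎

## D Lower bound proofs

### D.1 Proof of Proposition 2

Let $m=\lfloor M/2000\rfloor\ge M/4000$. Call a matrix *regular* if it is similar to a direct sum of blocks through a real matrix of condition number at most $500m$. Direct sums and orthogonal conjugates of regular matrices are regular.

**Regular matrices are interior points of $\mathcal M(K,M)$.** A regular matrix $J$ has its spectrum in $\operatorname{int}K$ and satisfies (1) with constant $1000m\le M/2$. Apply Cauchy's formula on small circles in $\operatorname{int}K$ around its eigenvalues. For $J'$ near $J$, this gives
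$$\|q(J')-q(J)\|\le C_J\|J'-J\|\,\|q\|_K,$$
with $C_J$ independent of $q$. The claim follows.

**The inflated shape.** Since $\operatorname{int}K$ is open, connected and symmetric, it contains a connected shape $K'$ that includes the spectrum of the matrix $B$ of each probe. Set
$$\widehat K=K'\cup\bigcup_i\{z\notin K':|\operatorname{Im}h_i(z)|\ge2000/m\}.$$
Each $h_i$ is a real rational function that vanishes at infinity and has its poles in $K'$. So $\widehat K$ is compact and symmetric, and it misses $(-\infty,0]$.

It is also connected. Indeed, take $z$ in the $i$-th set, and follow the vertical ray from $h_i(z)$ away from the real axis. This ray lifts through $h_i$ to a path in $\widehat K$ from $z$ to a pole.

Each $h_i$ maps the complement of $\widehat K$ into the strip $|\operatorname{Im}|<2000/m$. On the real axis, the hyperbolic density of this strip is $\pi m/4000$. The Schwarz–Pick lemma gives $\lambda_{\widehat K}(-t)\ge\frac{\pi m}{4000}|h_i'(-t)|$. By Lemma 1,
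$$\log\kappa(\widehat K)\ge\frac{\pi m}{4000}V\ge10^{-7}MV.\tag{8}$$

**Realizing its points as eigenvalues.** For $z\in K'$, let $A_z=C(z)$, which is regular.

For $z\in\widehat K\setminus K'$, choose a probe $(B,u,v)$ with $|\operatorname{Im}h(z)|\ge2000/m$. Apply Proposition 1 with $\zeta=1/h(z)$, and define
$$A_z=B\otimes I+uv^T\otimes Z,\qquad F_z(x)=(B\otimes I)x+u\otimes\Psi\big((v^T\otimes I)x\big).$$
The spectrum of $A_z$ contains that of $B+\zeta uv^T$. It therefore contains $z$, because
$$\det(zI-B-\zeta uv^T)=\det(zI-B)\,(1-\zeta h(z))=0.$$

The field $F_z$ is uniformly within $O(\delta)$ of $x\mapsto A_zx$. Its Jacobian is within $O(\delta)$ of
$$(I\otimes S)(B\otimes I+uv^T\otimes D)(I\otimes S)^{-1}.$$
After a permutation of coordinates, the middle factor is $\bigoplus_l(B+D_{ll}uv^T)$, a direct sum of blocks. So these matrices are regular. They range over a compact set that does not depend on $\delta$.

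**The hard field.** Fix a method and $N$. Apply Lemma 2 to $\widehat K$ and the matrices $A_z$. We obtain an affine field $F_U$ and iterates $\omega_0,\dots,\omega_N$, none of which depends on $\delta$.

In $F_U$, replace each summand $A_z$ with $z\notin K'$ by $F_z$. This gives a smooth field $\widetilde F$ within $O(\delta)$ of $F_U$. For each distinct iterate $\omega_j$, fix a smooth compactly supported function $\phi_j$ that equals $1$ there and $0$ at the other iterates. Put
$$F=\widetilde F+\sum_j\phi_j\cdot\big(F_U(\omega_j)-\widetilde F(\omega_j)\big).$$

The Jacobian of $F$ is everywhere within $O(\delta)$ of a fixed compact set of regular matrices. So $F\in\mathcal F(K,M)$ for small $\delta$. Since $F=F_U$ at all the iterates, the method behaves identically on the two fields. Inequality (5) for $\widehat K$, together with (8), proves the proposition. ∎

### D.2 Convex shapes

**Proof of Theorem 1(b).** Let $K\cap\mathbb R=[\mu,L]$, $H=\max_K\operatorname{Im}z$ and $R=\max\{L,H\}$. By convexity and symmetry, $K\subset[\mu,L]+i[-H,H]$ and $(\mu,L)\subset\operatorname{int}K$. This rectangle lies in the disc with diameter $[\mu/2,\,L+2H^2/\mu]$. Hence
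$$\kappa\le6(R/\mu)^2.\tag{9}$$

*Horizontal probes.* For each $y=2^j\mu$ with $j\ge1$ and $3y<L$, take the scalar probe $(2y,y,1)$. Its transfer function is $h(z)=y/(z-2y)$, and $h(-t)$ varies by $1/12$ over $t\in[y,2y]$. These intervals have disjoint interiors, so
$$V\ge\tfrac1{12}\log_2\frac L{6\mu}.$$

*Vertical probes.* Contract a vertical chord of $K$ of length $2H$ by a factor $3/4$ toward the interior point $(\mu+L)/2$. This gives a segment $x+i[-\frac34H,\frac34H]\subset\operatorname{int}K$ with $x\le L$. For each $y=2^jL\le H/3$ with $j\ge0$, take
$$B=\begin{pmatrix}x&-y\\2y&x\end{pmatrix},\qquad u=y\,e_2,\qquad v=e_1.$$
The matrix $B+auv^T$ is similar to $C(x+iy\sqrt{2+a})$ through $\operatorname{diag}(1,\sqrt{2+a})$, so this is a probe. Its transfer function is $h(z)=-y^2/((z-x)^2+2y^2)$, and $h(-t)$ varies by $1/6$ over $t\in[y-x,2y-x]$. Hence
$$V\ge\tfrac16\log_2\frac H{3L}.$$

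Take $\kappa_0=1944^2$. By (9), $R/(18\mu)\ge\kappa^{1/4}$. Using both families of probes, we obtain
$$V\ge\tfrac1{24}\log_2\frac R{18\mu}\ge\tfrac1{100}\log\kappa.$$
Proposition 2 now gives the result for $M\ge2000$, with $c=10^{-9}$. Smaller $M$ were treated in Appendix A. ∎

### D.3 Thick shapes

**Proof of Theorem 1(c).** Fix $t\ge0$. Let $\Delta=\operatorname{dist}(-t,K)$ and $\varrho=\min\{\Delta,\operatorname{diam}K\}$. The set $K_t$ lies in a disc of radius $1/\Delta$ and has diameter at most $\operatorname{diam}K/\Delta^2$. So $r_t\le\varrho/\Delta^2$.

By thickness, $K$ contains a disc of radius $\sigma\varrho$ within distance $2\Delta$ of $-t$. By symmetry, we may assume that its center has non-negative imaginary part. Move that center up by $\sigma\varrho/2$ to obtain $z_0$. Then $\operatorname{Im}z_0\ge\sigma\varrho/2$, and the disc of radius $\sigma\varrho/4$ around $z_0$ lies in $\operatorname{int}K$.

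Take $B=C(z_0)$ and any $u,v$ with $\|u\|\|v\|=\sigma\varrho/8$. For $|a|\le1$, rotate the plane so that $B+auv^T$ has equal diagonal entries. It then reads
$$\begin{pmatrix}x&-y\\y'&x\end{pmatrix},$$
where $x$ is within $\sigma\varrho/8$ of $\operatorname{Re}z_0$, and $y,y'$ are within $\sigma\varrho/8$ of $\operatorname{Im}z_0$. A diagonal similarity of condition number at most $\sqrt{5/3}$ turns it into $C(x+i\sqrt{yy'})$. So $(B,u,v)$ is a probe.

Choosing $v$ parallel to $(B+tI)^{-2}u$ gives
$$|h'(-t)|=\frac{\|u\|\|v\|}{|z_0+t|^2}\ge\frac{\sigma\varrho}{32\Delta^2}\ge\frac{\sigma r_t}{32}.$$
By continuity and compactness, on any bounded interval of values of $t$, finitely many probes achieve $\max_i|h_i'(-t)|\ge\sigma r_t/40$. For a long enough interval, Lemma 1 then gives
$$V\ge\frac{\sigma\Lambda(K)}{100}\ge\frac{\sigma\log\kappa}{100}.$$
Proposition 2 concludes for $M\ge2000$, and Appendix A covers smaller $M$. ∎

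### D.4 Methods that use the Jacobian

**Proof of Proposition 3.** Fix a real number $x_0\in\operatorname{int}K$, which exists by symmetry and connectedness. Given a method that uses Jacobians, answer all its Jacobian queries with $x_0I$. This defines a deterministic method in the sense of §3.1.

Let $F$ be the hard field of §D.1 for that method, with distinct iterates $\omega_j$. It suffices to change each $\mathbf J_F(\omega_j)$ into $x_0I$ while keeping $F(\omega_j)$ fixed and staying in the class.

Each $\mathbf J_F(\omega_j)$ is joined to $x_0I$ by a path in the interior of $\mathcal M(K,M)$. First move straight to a nearby regular matrix. Then move the parameter $z$ of each of its blocks to $x_0$ inside $\operatorname{int}K$. Scalar blocks occur only in the convex case, where they can move along the real axis. Since the interior is open, we may take the path $J_j:[0,1]\to\mathcal M(K,M)$ to be smooth.

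Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. For $\eta>0$, set $\chi_j(\omega)=\chi(\eta\log\|\omega-\omega_j\|)$ and
$$\bar F(\omega)=F(\omega)+\sum_j\big(J_j(\chi_j(\omega))-J_j(0)\big)(\omega-\omega_j).$$
This field is smooth. The $j$-th correction is supported in a ball of radius $e^{-1/\eta}$, and these balls are disjoint for small $\eta$. On the $j$-th ball,
$$\mathbf J_{\bar F}(\omega)=J_j(\chi_j(\omega))+\big(\mathbf J_F(\omega)-\mathbf J_F(\omega_j)\big)+O(\eta).$$
So $\bar F\in\mathcal F(K,M)$ for small $\eta$. It satisfies $\bar F(\omega_j)=F(\omega_j)$ and $\mathbf J_{\bar F}(\omega_j)=x_0I$, as required. ∎
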